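# A Tight Lower Bound under Randomized ETH for Multi-Segment Assortment Optimization with Many Covering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing an assortment from $n$ products for each of $m$ multinomial logit customer segments, subject to $K$ covering constraints shared by the segments. El Housni, Feng and Topaloglu gave a $1/(m(\log K+2))$-approximation and ruled out the ratios $(1+\epsilon)/\log K$ and $\Omega(1/m^{1-\epsilon})$. We determine how far their guarantee can be improved when the constraints are numerous. Assume the randomized Exponential Time Hypothesis, and suppose that $m\ge\log n$ and $m^{\omega(\log m)}\le K\le n$. We prove that, for every fixed $t$, an algorithm with runtime $O(n^t)$ can only guarantee a ratio of $O(t\log n/(m\log K))$, with an absolute constant. For $K=n$, this gives hardness linear in $m$. A grouping algorithm matches the bound, so in this range the known guarantee can be improved in polynomial time by a factor of order $\log n$ and no more. The lower bound holds even with equally likely segments, integer thresholds and two distinct product revenues.

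**Key words:** Hardness of approximation, Multinomial logit model, Assortment optimization, Covering constraints

## 1. Introduction

A seller who personalizes assortments often has commitments that apply to its customers as a whole. For example, a supplier may be promised that the average customer sees a certain number of its products. Offering a low-revenue product draws demand away from more profitable ones, and the loss differs across customers. The seller must therefore decide which products to use for each commitment and which customers should see them.

El Housni, Feng and Topaloglu (2024) formalize this decision under the multinomial logit (MNL) model as the deterministic multi-segment assortment problem with covering constraints, or m-DAOC. Their algorithm for general $m$ optimizes the assortment of one segment and offers every product to all the others. It loses a factor $m$ by giving up on the other segments, and a factor $\log K+2$ within the chosen one. They also give two separate hardness results, one from set cover and one from independent set.

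These results leave open whether the two losses must multiply. They also leave open whether the loss must be linear in $m$: they are consistent, for instance, with a ratio of $1/(\log K+m/\log^{10}m)$. We answer both questions under the randomized Exponential Time Hypothesis (ETH).

### 1.1. Main Contributions

**Hardness.** Our main result is Theorem 2. Under randomized ETH, there is an absolute constant $c_0$ such that no algorithm with runtime $O(n^t)$ attains the ratio
$$\frac{c_0\,t\log n}{m\log K}.$$
This holds along any efficiently computable growth rates of $m$ and $K$ with $m\ge\log n$ and $m^{c_0t^3\log m}\le K\le n$. When $K=n$, it covers all $m$ from $\log n$ to $\exp(o(\sqrt{\log n}))$.

Corollary 4 draws two consequences under the same hypothesis. No polynomial-time algorithm has ratio $1/(o(m)+\operatorname{polylog}K)$, and the ratio $\Omega(1/\log K)$ requires runtime exponential in $m$.

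**Technique.** The reduction from independent set makes it infeasible to serve many segments well. Our reduction makes it expensive, through the denominators of the MNL purchase probabilities. A satisfying assignment of a formula identifies half of the segments that can all be spared a harmful product. If the formula is unsatisfiable, sparing more than $O(t\log n)$ segments forces a large total preference weight onto every segment.

**Tightness.** Theorem 9 gives, for every instance and every $q\le m$, a ratio of $\Omega(q/(m\log K))$ in time $2^{O(q)}$ times a polynomial. It combines the approach of El Housni et al. with standard tools. Taking $q$ of order $t\log n$ shows that Theorem 2 is tight up to constants, including its dependence on $t$, whenever $m\ge t\log n$.

| | El Housni et al. (2024) | This paper |
|---|---|---|
| Ratio attained in polynomial time | $\dfrac1{m(\log K+2)}$ | $\Omega\left(\dfrac{\log n}{m\log K}\right)$ |
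| Ratio ruled out in polynomial time | $\dfrac{1+\epsilon}{\log K}$ and $\Omega\left(\dfrac1{m^{1-\epsilon}}\right)$ | $\omega\left(\dfrac{\log n}{m\log K}\right)$ |
| Hypothesis | $P\ne NP$ and $NP\not\subseteq BPP$, respectively | Randomized ETH |

*Table 1. Results for general $m$. The last column is for $m\ge\log n$ and $m^{\omega(\log m)}\le K\le n$.*

### 1.2. Related Literature

Three lines of work are relevant.

**Assortment Optimization with Covering Constraints:** The closest work is El Housni et al. (2024). Barre et al. (2023) and Lu et al. (2023) impose visibility requirements on individual products, and Sumida et al. (2021) solve the single-segment problem under totally unimodular constraints. Reductions from independent set also give near-linear hardness for other assortment problems (Aouad et al. 2018, Désir et al. 2022).

**Approximability of Independent Set:** On graphs with $m$ vertices, Khot and Ponnuswami (2006) prove hardness within $m/2^{(\log m)^{3/4+\epsilon}}$, unless $NP$ has randomized quasi-polynomial algorithms. Chalermsook et al. (2013) prove trade-offs between runtime and ratio that are tight up to an $\epsilon$ in the exponents. Independent set has an $o(m)$-factor approximation (Feige 2004), so a gap in the independence number alone cannot give linear hardness.

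**Parameterized Set Cover:** We use set cover instances whose optimum is either a constant or much larger. Such gaps were established by Chen and Lin (2019), Karthik et al. (2019) and Lin (2019). They were made nearly logarithmic by Guruswami and Ren (2026) and Lin and Zheng (2026). Our Lemma 7 adapts the construction reported by Guruswami and Ren. Random bipartite graphs (Zuckerman 1996, Lin 2018) and requirements indexed by tuples (Feige 1998, Chen and Lin 2019) are also established devices in gap reductions. The new step here converts the set cover gap into a gap in the number of segments that can be served well.

## 2. Deterministic Multi-Segment Assortment Optimization

The products are indexed by $\mathcal N=\{1,\dots,n\}$, and product $i$ has revenue $r_i>0$. The segments are indexed by $\mathcal M=\{1,\dots,m\}$. Segment $j$ has arrival probability $\theta_j>0$ and preference weights $v_{ij}>0$, where $\sum_j\theta_j=1$. Offering it the assortment $S$ yields the expected revenue
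$$R_j(S)=\frac{\sum_{i\in S}r_iv_{ij}}{1+\sum_{i\in S}v_{ij}}.$$
There are $K\ge2$ categories $C_k\subseteq\mathcal N$, with thresholds $0\le\ell_k\le|C_k|$. The problem is
$$\max_{S_1,\dots,S_m\subseteq\mathcal N}\ \sum_{j\in\mathcal M}\theta_jR_j(S_j)\qquad\text{s.t.}\quad\sum_{j\in\mathcal M}\theta_j|S_j\cap C_k|\ge\ell_k\quad\forall k\in\{1,\dots,K\}.\tag{m-DAOC}$$

We write $\mathrm{OPT}$ for its optimal value and $L$ for the bit length of the input, which is rational. An algorithm has ratio $\rho$ if it returns a feasible solution with revenue at least $\rho\cdot\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$. Logarithms are natural unless a base is shown.

### 2.1. Complexity of m-DAOC

**Assumption 1 (Randomized ETH).** There is $\delta\in(0,1]$ such that no randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas with $\mu$ clauses in time $O(2^{\delta\mu})$.

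By the sparsification lemma, this is equivalent to the usual form in terms of the number of variables (Impagliazzo et al. 2001, Dell et al. 2014).

We call an instance *simple* if it has the following properties:

- all arrival probabilities equal $1/m$;
- the thresholds are integers;
- the revenues take two values;
- every revenue and preference weight is an integer in $\{1,\dots,n\}$ or the reciprocal of one.

A simple instance with $m,K\le n$ has $L=O(n^3)$. A *profile* is a pair of integer-valued functions $m(n)$ and $K(n)$ computable in time $O(n)$.

**Theorem 2.** *Under Assumption 1, there is a constant $c_0$ with the following property. Let $t\ge1$ be an integer, and let $m=m(n)$ and $K=K(n)$ be a profile such that, for all large $n$,*
$$m\ge\log n\qquad\text{and}\qquad m^{c_0t^3\log m}\le K\le n.\tag{1}$$
*Then no randomized algorithm with runtime $O(n^t)$ has ratio $c_0t\log n/(m\log K)$ on all sufficiently large simple instances with this profile.*

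The theorem rests on the following reduction, which we construct in Section 3.

**Proposition 3.** *There are absolute constants $c_1,c_2\ge1$ such that the following holds for every fixed integer $g\ge2$ and all large $n$. Let $\varphi$ be a 3-CNF formula with $\mu\le(g/6)\log_2n$ clauses. Let $m$ and $K$ be integers with $m\ge\log n$ and $m^{c_1g^3\log m}\le K\le n$.*

*In randomized time $O(n^{c_2})$, one can construct a simple instance with $n$ products, $m$ segments and $K$ categories such that, with probability at least $15/16$:*

*(i) if $\varphi$ is satisfiable, then $\mathrm{OPT}\ge1/18$;*

*(ii) if $\varphi$ is unsatisfiable, then $\mathrm{OPT}\le c_1g\log n/(m\log K)$.*

*Proof of Theorem 2.* Enlarge $c_2$ so that time $O(n^{c_2})$ also suffices to check a solution of the constructed instance and compute its revenue. Set $g_0=\lceil6c_2/\delta\rceil$ and $c_0=40c_1g_0^3$. Suppose that an algorithm as in the theorem exists, and set $g=g_0t$.

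Given a formula with a large number $\mu$ of clauses, set $n=2^{\lceil6\mu/g\rceil}$ and take $m$ and $K$ from the profile. Since $c_0t^3\ge c_1g^3$, Proposition 3 applies. Let $\eta=c_1g\log n/(m\log K)$, and compute a rational number $\eta'\in[\eta,2\eta]$. Run the algorithm twice on the constructed instance. Accept if some run returns a feasible solution with revenue above $\eta'$.

An unsatisfiable formula is accepted with probability at most $1/16$. If $\mathrm{OPT}\ge1/18$, a successful run earns at least
$$\frac{c_0t\log n}{18\,m\log K}\ge\frac{40}{18}\,\eta>\eta'.$$
Hence a satisfiable formula is rejected with probability at most $1/16+1/9<1/3$. The total runtime is $O(n^{c_2t})=O(2^{6c_2\mu/g_0})=O(2^{\delta\mu})$, contradicting Assumption 1. $\square$

**Corollary 4.** *Under Assumption 1, the following hold for m-DAOC, even for randomized algorithms.*

*(i) For any positive function $f(m)=o(m)$ and any integer $d\ge1$, no polynomial-time algorithm has ratio $1/(f(m)+\log^dK)$.*

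*(ii) For every $c>0$, there is $\epsilon>0$ such that no algorithm with runtime $2^{\epsilon m}L^{O(1)}$ has ratio $c/\log K$.*

*Proof.* For (i), take $K=n$ and $m=\lceil\log_2n\rceil^{d+1}$. This profile satisfies (1) for every $t$, and along it $f(m)+\log^dK=o(m)$. On simple instances, the algorithm would run in time $O(n^t)$ for some $t$. Its ratio would eventually exceed $c_0t/m$, contradicting Theorem 2.

For (ii), let $\lambda=\lceil c_0/c\rceil$ and $\epsilon=1/(2\lambda)$. Take $K=n$ and $m=\lambda t\lceil\log_2n\rceil$, which satisfy (1). Since $2^{\epsilon m}\le(2n)^{t/2}$, the runtime is $O(n^t)$ for a large enough constant $t$. Moreover, $c/\log K\ge c_0t\log n/(m\log K)$, again contradicting Theorem 2. $\square$

## 3. Construction of the Hard Instances

We first reduce an auxiliary hitting set problem to m-DAOC. We then collect three ingredients and combine them into an instance of that problem. A set *hits* a family of sets if it intersects every member.

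### 3.1. An Auxiliary Problem

In the *shared hitting set* problem, we are given a set $I$ of items and $K$ nonempty *requirements* $E_1,\dots,E_K\subseteq I$. Each item has a positive weight and an *owner* in $\mathcal M$. A set $H\subseteq I$ is feasible if it hits the requirements. Let $w_j(H)$ be the total weight of the items of $H$ owned by $j$. The goal is to maximize
$$\operatorname{val}(H)=\frac1m\sum_{j\in\mathcal M}\frac1{1+w_j(H)},$$
and we write $\operatorname{val}^*$ for the optimum.

As in the reductions of El Housni et al. (2024), the next lemma uses one valuable product whose sales are diluted by all the others.

**Lemma 5.** *Given a shared hitting set instance with $m\ge2$ and an integer $n>m|I|$, one can construct, in time polynomial in $n$ and the input length, an instance of m-DAOC with $n$ products, $m$ equally likely segments, $K$ categories and integer thresholds such that*
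$$\tfrac13\operatorname{val}^*\le\mathrm{OPT}\le\operatorname{val}^*+\tfrac1m.$$
*Its revenues are $1$ and $1/m$. Each preference weight is $1$, $1/n$ or the weight of an item.*

*Proof.* Create a premium product with revenue $1$ and preference weight $1$ in every segment. All other products have revenue $1/m$. For each item, create $m$ copies, and call one of them principal. The preference weight of a copy is the item's weight in the owner's segment, and $1/n$ in every other segment. Add products with all weights equal to $1/n$ until there are $n$ products.

Category $C_k$ consists of the principal copies of the items in $E_k$, together with between $0$ and $m-1$ further copies of one such item. Their number is chosen so that $|C_k|\equiv1\pmod m$. Set $\ell_k=|C_k|-(|C_k|-1)/m$, which is an integer. The covering constraint for $C_k$ is then equivalent to
$$\sum_{j\in\mathcal M}|C_k\setminus S_j|\le|C_k|-1.\tag{2}$$

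Let $H$ be feasible. Offer segment $j$ the premium product, the principal copies of its own items in $H$, and all copies of the items that it does not own. Every product in $C_k$ is withheld from at most one segment. The principal copy of an item in $H\cap E_k$ is withheld from none, so (2) holds. The premium product alone gives $R_j(S_j)\ge1/(3+w_j(H))$, which proves the first inequality.

Conversely, let $S_1,\dots,S_m$ be feasible. Let $H$ consist of the items that have some copy offered to their owner. By (2), some product of $C_k$ is offered to every segment, so $H$ intersects $E_k$. Segment $j$ buys the premium product with probability at most $1/(1+w_j(H))$. The other products contribute at most $1/m$ to $R_j(S_j)$. Averaging over $j$ proves the second inequality. $\square$

### 3.2. Three Ingredients

The first ingredient supplies the factor $\log K$. It is the gap form of the NP-hardness of approximating set cover, written for hitting sets (Dinur and Steurer 2014, Corollary 1.5, building on Feige 1998 and Moshkovitz 2015). The gap in that reduction is logarithmic in the size of the instance produced, which is at least the size of the formula.

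**Lemma 6.** *There are constants $\alpha>0$ and $d\ge1$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula with a large number $\nu$ of clauses, it returns a set $W$, a family $\mathcal D$ of nonempty subsets of $W$, and an integer $\kappa\ge1$, where $\kappa,|W|,|\mathcal D|\le\nu^d$. If the formula is satisfiable, some set of at most $\kappa$ elements hits $\mathcal D$. Otherwise, every set that hits $\mathcal D$ has at least $\alpha\kappa\log\nu$ elements.*

The second ingredient is a hitting set instance whose optimum is a constant in the satisfiable case. We prove it in the Appendix.

**Lemma 7.** *Let $\varphi$ be a 3-CNF formula with $\mu$ clauses, and let $g\ge2$ and $h\ge1$ be integers. One can construct a set $U$ of* labels *and a family $\mathcal B$ of subsets of $U$ with*
$$|U|\le g\,8^{\lceil\mu/g\rceil}\qquad\text{and}\qquad|\mathcal B|\le(3\mu+1)^{gh}\,4^{gh^2},$$
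*in time polynomial in these two bounds. If $\varphi$ is satisfiable, some set of $g$ labels hits $\mathcal B$. Otherwise, no set of at most $h$ labels hits $\mathcal B$.*

The third ingredient links labels to segments. Set
$$p=\frac1{32g},\qquad s=\left\lceil\frac{32\log n}p\right\rceil,\qquad h=\left\lceil\frac{32\log m}p\right\rceil,\qquad b=\left\lceil\frac{4\log m}p\right\rceil.\tag{3}$$
Declare each pair $(u,j)\in U\times\mathcal M$ a *conflict* independently with probability $p$. A label is *light* for a set $A\subseteq\mathcal M$ if it conflicts with at most $p|A|/2$ members of $A$.

**Lemma 8.** *Suppose that $|U|\le n$ and $4\le m\le n$.*

*(i) For a fixed set $X$ of $g$ labels, with probability at least $15/16$, at most $m/2$ segments conflict with a label in $X$.*

*(ii) With probability at least $15/16$, every set of exactly $s$ segments has fewer than $h$ light labels.*

*Proof.* In (i), the expected number of such segments is at most $mgp=m/32$, and Markov's inequality applies.

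For (ii), fix a set of $s$ segments. By the Chernoff bound, each label is light for it with probability at most $e^{-ps/8}$. These events are independent across labels. By (3), both $s\log m$ and $h\log n$ are at most $psh/32$. A union bound over sets of $s$ segments and sets of $h$ labels bounds the failure probability by
$$m^sn^he^{-psh/8}\le e^{-psh/16}\le m^{-2s}\le\tfrac1{16}.\qquad\square$$

### 3.3. Proof of Proposition 3

Apply Lemma 7 to $\varphi$, with $h$ as in (3), to obtain $(U,\mathcal B)$. Then draw the conflicts.

Separately, add satisfiable clauses on new variables to $\varphi$ until it has $\nu=\lfloor K^{1/(2d)}\rfloor$ clauses, and apply Lemma 6. This gives $(W,\mathcal D,\kappa)$ with $\kappa,|W|,|\mathcal D|\le\sqrt K$. If $\varphi$ is unsatisfiable, every set that hits $\mathcal D$ has at least $\beta\kappa\log K$ elements, where $\beta=\alpha/(4d)$.

We now define a shared hitting set instance. Each segment $j$ owns the following items:

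- a *spoiler* $\sigma_j$ of weight $m$;
- an item $(e,j)$ of weight $1/\kappa$ for every $e\in W$;
- an item $(u,j)$ of weight $1/g$ for every $u\in U$.

There are two kinds of requirements. For every $D\in\mathcal D$ and $j\in\mathcal M$, we include
$$E(D,j)=\{(e,j):e\in D\}.$$
For every $B\in\mathcal B$, every $j\in\mathcal M$ and every tuple $\tau=(\tau_1,\dots,\tau_b)\in\mathcal M^b$, we include
$$E(B,j,\tau)=\{\sigma_{\tau_1},\dots,\sigma_{\tau_b}\}\ \cup\ \{(u,j):u\in B,\ u\text{ conflicts with no entry of }\tau\}.$$
Thus, unless some segment in $\tau$ takes its spoiler, segment $j$ must take a label from $B$ that is compatible with all of $\tau$.

We repeat one requirement until there are exactly $K$, and apply Lemma 5.

**Step 1. Size of the instance.** For large $n$, we have $m\ge\log n\ge\max\{g,4\}$ and $\mu\le gm/4$. Hence $3\mu+1\le m^2$. Both $h$ and $b$ are $O(g\log m)$, so the logarithm of the number of requirements of the second kind is at most
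$$2gh\log m+gh^2\log4+(b+1)\log m=O(g^3\log^2m),$$
with an absolute constant.

Choose $c_1$ large enough that this expression is at most $\frac12\log K$ and that $K^{1/(2d)}\ge m^2$. The latter gives $\nu\ge\mu$, so the padding is possible. Before repetition, there are at most $(m+1)\sqrt K\le K$ requirements.

Next, $\mu\le(g/6)\log_2n$ gives $|U|\le8g\sqrt n\le n$. The assumption on $K$ gives $m\le e^{\sqrt{\log n}}$. Therefore, for large $n$,
$$m|I|=m^2(1+|W|+|U|)\le m^2(8g+2)\sqrt n<n.$$
Lemmas 5 and 8 apply, and the resulting instance is simple. Every part of the construction takes time polynomial in $n$, with a degree that does not depend on $g$.

**Step 2. The satisfiable case.** Let $W^*$ be a set of at most $\kappa$ elements that hits $\mathcal D$, and let $X^*$ be a set of $g$ labels that hits $\mathcal B$. Both are fixed before the conflicts are drawn. Let $H$ contain the items $(e,j)$ and $(u,j)$ for all $e\in W^*$, $u\in X^*$ and $j\in\mathcal M$. Add the spoiler of every segment that conflicts with a label in $X^*$.

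The set $H$ intersects every $E(D,j)$. Consider a requirement $E(B,j,\tau)$, and pick $u\in X^*\cap B$. If $u$ conflicts with an entry of $\tau$, the spoiler of that entry lies in $H$. Otherwise, $(u,j)\in H\cap E(B,j,\tau)$. Hence $H$ is feasible.

By Lemma 8(i), with probability at least $15/16$, at least half of the segments take no spoiler. Each of these has $w_j(H)\le2$. Then $\operatorname{val}(H)\ge1/6$, and Lemma 5 gives $\mathrm{OPT}\ge1/18$.

**Step 3. The unsatisfiable case.** Suppose that the event in Lemma 8(ii) occurs. Let $H$ be any feasible set, and let $A=\{j:\sigma_j\notin H\}$. Every segment outside $A$ has $w_j(H)\ge m$. The requirements $E(D,j)$ force $w_j(H)\ge\beta\log K$ for every $j$. Hence, if $|A|<s$,
$$\operatorname{val}(H)\le\frac{s}{\beta m\log K}+\frac1m.\tag{4}$$

Suppose instead that $|A|\ge s$, and fix $A'\subseteq A$ with $|A'|=s$. Fewer than $h$ labels are light for $A'$, so by Lemma 7 they do not hit $\mathcal B$. Choose $B\in\mathcal B$ that contains no light label.

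Fix any segment $j$, and let $Y=\{u\in B:(u,j)\in H\}$. For every $\tau\in(A')^b$, the set $H$ intersects $E(B,j,\tau)$ but contains none of its spoilers. Thus every such tuple is free of conflicts with some label in $Y$. On the other hand, a label in $Y$ is not light. The fraction of tuples in $(A')^b$ with which it has no conflict is therefore at most
$$(1-p/2)^b\le e^{-pb/2}\le m^{-2}.$$
It follows that $|Y|\ge m^2$, and so $w_j(H)\ge m^2/g\ge m$. This holds for every $j$. Hence $\operatorname{val}(H)\le1/m$, and (4) holds in this case as well.

Finally, $s=O(g\log n)$ and $\log K\le\log n$. By Lemma 5,
$$\mathrm{OPT}\le\frac{s}{\beta m\log K}+\frac2m\le\frac{c_1g\log n}{m\log K}$$
for a large enough absolute constant $c_1$. $\square$

## 4. Approximation Algorithm for m-DAOC

We now show that Theorem 2 is tight. The algorithm follows the scheme of El Housni et al. (2024) for constant $m$: guess parameters for the segments, solve a covering problem, and expand the resulting assortments. We apply the scheme to one group of segments at a time, a standard way to trade ratio for runtime (see Cygan et al. 2008).

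**Theorem 9.** *For every instance and every $q\in\{1,\dots,m\}$, Algorithm 1 has ratio $\Omega(q/(m\log K))$ and runtime $32^qL^{O(1)}$.*

We use the following result of Kolliopoulos and Young (2005). For nonnegative rational data with $K$ rows, the problem $\min\{c^\top x:Ax\ge a,\ x\text{ binary}\}$ has a polynomial-time algorithm that returns a feasible solution of cost at most $\gamma=O(\log K)$ times the optimum.

For a target revenue $z>0$, define
$$P_j(z)=\sum_{i\in\mathcal N}(r_i-z)^+v_{ij},\qquad\rho_j(S,z)=\frac1{P_j(z)}\sum_{i\in S}(z-r_i)^+v_{ij},$$
where the second quantity is used only when $P_j(z)>0$. Let $\Lambda_0=\sum_j\theta_jR_j(\mathcal N)$ and $r_{\max}=\max_ir_i$, so that $\Lambda_0\le\mathrm{OPT}\le r_{\max}$.

> **Algorithm 1.** Split $\mathcal M$ into $\lceil m/q\rceil$ groups of size at most $q$. For every group $G$, every power of two $\Delta\in[\Lambda_0/(8m),r_{\max}]$, and every $y\in\mathbb Z_{\ge0}^G$ with $\sum_jy_j\le4q$, do the following.
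>
> 1. Let $G^+=\{j\in G:y_j>0\}$ and $z_j=y_j\Delta/\theta_j$. Skip this guess if $P_j(z_j)=0$ for some $j\in G^+$.
> 2. Find $\hat S_1,\dots,\hat S_m$ that minimize $\sum_{j\in G^+}\theta_jz_j\rho_j(S_j,z_j)$ within a factor $\gamma$, subject to the covering constraints.
> 3. For each $j\in G^+$, add to $\hat S_j$ all products with $r_i\ge z_j$.
>
> Return the solution with the largest revenue.

The analysis uses a variant of Lemma 3 of El Housni et al. (2024).

**Lemma 10.** *If $0<z\le R_j(S^*)$, then $P_j(z)\ge z$ and $\rho_j(S^*,z)\le1$. Moreover, for every $S\subseteq\mathcal N$,*
$$R_j\big(S\cup\{i:r_i\ge z\}\big)\ge\frac z{1+\rho_j(S,z)}.$$

*Proof.* For any assortment $T$ and any $z'>0$,
$$R_j(T)\ge z'\iff\sum_{i\in T}(r_i-z')v_{ij}\ge z'.\tag{5}$$
Taking $T=S^*$ and $z'=z$ gives $P_j(z)-\sum_{i\in S^*}(z-r_i)^+v_{ij}\ge z$. This proves the first two claims.

Now let $T=S\cup\{i:r_i\ge z\}$ and $\lambda=1/(1+\rho_j(S,z))$. We use $r_i-\lambda z\ge r_i-z$ when $r_i\ge z$, and $r_i-\lambda z\ge\lambda(r_i-z)$ otherwise. This gives
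$$\sum_{i\in T}(r_i-\lambda z)v_{ij}\ge P_j(z)\big(1-\lambda\rho_j(S,z)\big)=\lambda P_j(z)\ge\lambda z.$$
By (5), $R_j(T)\ge\lambda z$. $\square$

*Proof of Theorem 9.* Every candidate is feasible, because adding products preserves the covering constraints. There are polynomially many pairs $(G,\Delta)$ and at most $\binom{5q}q\le32^q$ vectors $y$ for each. This gives the runtime.

Let $S_1^*,\dots,S_m^*$ be optimal. There are at most $2m/q$ groups, so some group $G$ satisfies
$$\Lambda:=\sum_{j\in G}\theta_jR_j(S_j^*)\ge\frac{q}{2m}\,\mathrm{OPT}.$$
The algorithm tries a value $\Delta$ with $\Lambda/(4q)<\Delta\le\Lambda/(2q)$. With it, the algorithm tries $y_j=\lfloor\theta_jR_j(S_j^*)/\Delta\rfloor$, since these integers sum to at most $4q$. For this guess, $z_j\le R_j(S_j^*)$ and
$$\Lambda':=\sum_{j\in G^+}\theta_jz_j\ge\Lambda-q\Delta\ge\Lambda/2.$$

By Lemma 10, the guess is not skipped, and the optimal assortments have cost at most $\Lambda'$ in Step 2. The solution found there has cost at most $\gamma\Lambda'$. By Lemma 10 and Jensen's inequality, the revenue after Step 3 is at least
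$$\sum_{j\in G^+}\frac{\theta_jz_j}{1+\rho_j(\hat S_j,z_j)}\ge\frac{\Lambda'}{1+\gamma}\ge\frac{q}{4m(1+\gamma)}\,\mathrm{OPT}.\qquad\square$$

When $m\ge t\log n$, the choice $q=\lceil t\log n\rceil$ gives the ratio $\Omega(t\log n/(m\log K))$ in time $n^{O(t)}L^{O(1)}$. On the instances of Theorem 2, this runtime is $n^{O(t)}$, so the two theorems match up to absolute constants in the ratio and in the exponent. The choice $q=m$ matches Corollary 4(ii).

## 5. Conclusion

Under randomized ETH, the best polynomial-time ratio for m-DAOC has order $\log n/(m\log K)$ when $m\ge\log n$ and $m^{\omega(\log m)}\le K\le n$. In this range, the loss from selecting segments and the loss from covering categories multiply. Increasing the exponent of the runtime improves the ratio only in proportion.

Three questions remain. First, our reduction enumerates tuples of $\Theta(t\log m)$ segments, so it does not determine the exact order of the best ratio when $K$ is polynomial in $m$. Second, an explicit construction of the conflicts in Lemma 8 would give the bound for deterministic algorithms under deterministic ETH. Third, our categories overlap heavily, and we do not know whether a loss of order $m/\log n$ is necessary when they are disjoint.

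## Appendix: Proof of Lemma 7

Following Guruswami and Ren (2026), we enumerate small unsatisfiable patterns and require a label outside each one. We use restrictions to small sets of variables in place of their hash functions.

Split the clauses into $g$ groups of at most $\lceil\mu/g\rceil$ clauses each. Let $V_a$ be the set of variables occurring in group $a$. A label is a pair $(a,\pi)$, where $\pi$ is an assignment to $V_a$ that satisfies every clause of group $a$. This defines $U$ and gives the bound on $|U|$.

For a set $Z$ of variables, a *pattern on $Z$* is a pair $(a,\pi')$, where $\pi'$ is an assignment to $V_a\cap Z$. Every label induces a pattern on $Z$ by restriction. Call a set of labels, or of patterns, *complete* if one can choose from it one member for each group so that no two chosen members give different values to the same variable. Then $\varphi$ is satisfiable if and only if $U$ is complete.

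For every set $Z$ of at most $gh$ variables, and every incomplete set $Q$ of at most $h$ patterns on $Z$, put into $\mathcal B$ the set
$$B(Z,Q)=\{u\in U:\text{the pattern of }u\text{ on }Z\text{ is not in }Q\}.$$
There are at most $(3\mu+1)^{gh}$ choices of $Z$. For each, there are at most $(g2^{gh}+1)^h\le4^{gh^2}$ choices of $Q$. Whether $Q$ is complete can be tested by examining its at most $2^h$ subsets. This gives the bounds on $|\mathcal B|$ and on the runtime.

Suppose that $\varphi$ is satisfiable. A satisfying assignment yields $g$ labels whose patterns on any $Z$ form a complete set. These patterns cannot all lie in an incomplete set $Q$, so the $g$ labels hit $\mathcal B$.

Now suppose that $\varphi$ is unsatisfiable. Let $X$ be a set of at most $h$ labels, and let $X_a$ consist of its labels from group $a$. Any $r$ distinct binary vectors remain distinct on some set of at most $r$ coordinates. Indeed, one can repeatedly add a coordinate that separates two vectors not yet separated, and each addition increases the number of distinct restrictions.

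For each pair $a<a'$, apply this fact to the distinct restrictions of the labels in $X_a\cup X_{a'}$ to $V_a\cap V_{a'}$. Let $Z$ be the union of the chosen variables. Then
$$|Z|\le\sum_{a<a'}\big(|X_a|+|X_{a'}|\big)\le gh.$$
If two labels of $X$ from different groups disagree on some variable, they disagree on a variable in $Z$.

Let $Q$ be the set of patterns of $X$ on $Z$. If $Q$ were complete, then $X$ would be complete, and $\varphi$ would be satisfiable. Hence $Q$ is incomplete, and $B(Z,Q)$ is a member of $\mathcal B$ that is disjoint from $X$. $\square$
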